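# The Cost Complexity of Crowdsourcing Is Computable within the Worker Load and No Better

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Sun, Chen and Huai proposed the cost complexity of crowdsourcing and sought a general method for computing it from the distribution of worker abilities. This work determines how accurate such a method can be. The setting is the Dawid–Skene model with non-adaptive task allocation, where each worker answers at most $r$ tasks. A simple oracle bound computes the minimum cost of reaching a given error rate within a factor $r$. Our main theorem shows that this factor is optimal: for every $r\ge2$ and every target error rate, no algorithm achieves a smaller one, whatever its running time. The result is unconditional, and it holds even when every worker prefers the true answer to each wrong answer. The same barrier applies to designing task assignments and to proving lower bounds on their cost.

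## 1 Introduction

A requester who buys labels from unreliable workers pays for redundancy. The extra answers outvote mistakes, and they also show which workers deserve trust. How much they show depends on how the workers' batches overlap. Finding the cheapest way to reach a given quality is therefore an optimization over all task assignments.

[Fang *et al.*, 2018] proposed treating the required cost as a complexity measure, continuing the program of [Shahaf and Amir, 2007]. They wanted one method that takes a worker distribution and a quality requirement and returns the cost, including the cost of learning the workers' abilities. Their formulas come from sufficient conditions, and they leave open how close a general method can come to the true minimum.

One line of research obtains tight answers in particular regimes. [Karger *et al.*, 2014] finds the order of the optimal budget for binary tasks and the worst crowd of a given collective quality. [Gao *et al.*, 2016] finds the exact error exponent when confusion matrices are known or can be estimated accurately. [Ok *et al.*, 2016] shows that belief propagation is optimal on random regular assignments of binary tasks with enough redundancy. These works compare an algorithm with an oracle that receives extra information. None determines the best assignment for an arbitrary given crowd.

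A second line concerns impossibility. [Dean *et al.*, 2026] proves NP-hardness of allocating queries among noisy models, a problem that exhaustive search can still solve. [Bowen *et al.*, 2024; 2025] proves undecidability for local tests on finite permutation actions, building on MIP\* = RE [Ji *et al.*, 2020]. That work has since been applied to quantum capacity [QC, 2026]. We start from the same undecidability theorem and turn it into a sharp approximation threshold for a classical statistical problem.

The contributions are these:

- We prove that approximating the cost complexity within any factor smaller than the worker load $r$ is undecidable (Theorem 1).
- We show that an oracle bound attains the factor $r$ (Theorem 2), so the threshold is exact.
- We derive the same limit for cost formulas, assignment algorithms and lower-bound proofs (Section 5).

## 2 Overview of the Crowdsourcing Model

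### 2.1 Task Allocation

A *crowd* consists of an answer set $\mathcal A=\{0,\dots,K-1\}$, a distribution $\mathcal D$ of the ground truth, and a finitely supported distribution $\mathcal W$ of $K\times K$ confusion matrices. All numbers are rational. The crowd is *competent* if every matrix $\pi$ in the support of $\mathcal W$ satisfies $\pi_{kk}>\pi_{kl}$ for all $l\ne k$.

An *assignment* $G$ of load $r$ has $n$ tasks and finitely many workers. Each worker receives a set of at most $r$ tasks, fixed before any answer is seen. Several workers may receive the same set. We write $\mathrm{cost}(G)$ for the total number of answers divided by $n$.

### 2.2 Result Inference

The true labels $y_j$ are drawn independently from $\mathcal D$. Each worker independently draws a hidden matrix $\pi$ from $\mathcal W$. Given these, all answers are independent, and the worker answers $l$ to task $j$ with probability $\pi_{y_jl}$ [Dawid and Skene, 1979].

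The aggregator knows the crowd and the assignment, and sees all answers. The best mean error rate is
$$\mathrm{err}(G)=\min_{\hat y}\frac1n\sum_{j=1}^n\mathbb P\{\hat y_j\ne y_j\}.$$
This is a computable rational number.

## 3 The Cost Complexity and the Oracle Cost

[Fang *et al.*, 2018] defines cost relative to an aggregation rule and a learning guarantee. We use the operational version, which optimizes the whole workflow.

**Definition 1.** For rational $\eta\in(0,1)$, the *cost complexity* of a crowd is
$$\mathcal O_r(\eta)=\inf\{\mathrm{cost}(G): G\text{ has load }r,\ \mathrm{err}(G)\le\eta\}.$$

Taking disjoint copies preserves cost and error, so the infimum is unchanged if $n$ is required to be large.

Now suppose that a task has $d$ workers and an oracle reveals the labels of all other tasks. Let $\mathrm{err}^*(d)$ be the smallest error probability for this task, over all ways to fill the batches of those $d$ workers. Up to renaming tasks there are finitely many ways, so $\mathrm{err}^*(d)$ is computable.

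**Definition 2.** The *oracle cost* $\mathcal O^*_r(\eta)$ is the infimum of $\mathbb E\,d$ over finitely supported random integers $d\ge0$ with $\mathbb E\,\mathrm{err}^*(d)\le\eta$.

## 4 Main Results

**Theorem 1.** *Fix $r\ge2$, a rational $\eta\in(0,1)$ and $1\le\rho<r$. There is an algorithm that maps a Turing machine $\mathcal M$ to a competent crowd and a rational $c>0$ such that:*

- *if $\mathcal M$ halts, then $\mathcal O_r(\eta)\le c$;*
- *if $\mathcal M$ does not halt, then $\mathcal O_r(\eta)>\rho c$.*

**Remarks.** There is a single worker pool with a known distribution, and tasks carry no side information. The difficulty comes entirely from the choice of assignment. For $r=2$, that is essentially the choice of a multigraph. The number of classes $K$ depends on $\mathcal M$ and is very large.

We first prove the matching positive result. It combines an oracle of the kind used by [Ok *et al.*, 2016] with the common practice of gold questions.

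**Theorem 2.** *Suppose the mean confusion matrix has distinct rows, as it does for every competent crowd. Then*
$$\mathcal O^*_r(\eta)\le\mathcal O_r(\eta)\le r\,\mathcal O^*_r(\eta),$$
*and $\mathcal O_r^*(\eta)$ can be computed to any relative precision.*

*Proof.* Once all other labels are revealed, only a task's own workers carry information about it. A task with $d$ workers therefore has error at least $\mathrm{err}^*(d)$. This proves the first inequality.

Enough workers with one task each determine a label with arbitrarily high probability. So we can find $d_0\ge1$ with $\mathrm{err}^*(d_0)\le\eta/2$. Mixing in a little mass at $d_0$ and rounding gives a rational distribution with $\mathbb E\,\mathrm{err}^*(d)<\eta$ and mean arbitrarily close to $\mathcal O_r^*(\eta)$.

Take a fixed finite set of reference tasks, and learn all their labels with high probability from single-task workers. Let the numbers of workers on the remaining tasks follow the chosen distribution. Fill their batches optimally with reference tasks, and use the learned labels in place of the oracle. As $n\to\infty$, the error is below $\eta$ and the cost is at most $r\,\mathbb E\,d+o(1)$. This proves the second inequality.

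If $\mathrm{err}^*(0)\le\eta$, both costs are zero. Otherwise $\mathcal O^*_r(\eta)\ge\mathrm{err}^*(0)-\eta>0$, so additive precision suffices. Restricting to $d\le D$, where $D\ge d_0$, gives a linear program. A feasible distribution with mean at most $d_0$ has mass at most $d_0/D$ above $D$. Move this mass to $d_0$, then mix in $d_0$ with weight $d_0/D$. The result is feasible, and its mean has grown by at most $d_0^2/D$. Hence the linear program is accurate to within $d_0^2/D$. □

The proof of Theorem 1 has three stages. Section 4.1 encodes halting in a system of group actions. Section 4.2 defines certificates, which are local patterns of workers. A worker can serve $r$ certificates at once if the machine halts, but almost never more than one otherwise. Section 4.3 builds a crowd whose answers can be decoded only through certificates.

### 4.1 From Halting to Orbit Systems

In a *game*, a referee draws two questions, sends one to each of Alice and Bob, and accepts or rejects their answers. A *measurement* is a family of positive semidefinite matrices that sum to $I$. In an *entangled strategy*, the players answer by measuring their parts of a shared finite-dimensional state. The *value* of the game is the supremum of the winning probability over these strategies.

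In a *synchronous strategy*, answers $a,b$ to questions $x,y$ have probability $\mathrm{tr}(P^x_aP^y_b)/d$, for projective measurements $P^x$ on $\mathbb C^d$. In a *projection game*, each answer of Alice leaves at most one accepted answer for Bob.

We use three known results.

**Lemma 1.**

(a) [Bowen *et al.*, 2025, Theorems 1.1 and 2.31] *From $\mathcal M$ one can compute a game $\mathcal G_0$ with a rational question distribution and the following properties. An answer to $x$ assigns signs to a set $V_x$ of variables, and equal questions require equal answers. If $\mathcal M$ does not halt, no synchronous strategy wins with probability above $1/2$. If $\mathcal M$ halts, the variables can be represented by signed permutation matrices that square to $I$. For each question pair $(x,y)$ of positive probability, the matrices of $V_x\cup V_y$ commute, and the eigenvalues of every joint eigenvector form accepted answers.*

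(b) [Vidick, 2022, Section 3] *There are universal $C_1,c_1>0$ with this property. Fix a symmetric distribution on question pairs. Suppose an entangled strategy gives different answers with probability at most $\delta$ when both players receive the same question, drawn from the marginal. Then its answer distributions are within average $\ell_1$ distance $C_1\delta^{c_1}$ of those of a mixture of synchronous strategies.*

(c) [Dinur *et al.*, 2015, Theorem 1] *There are universal $C_2,c_2>0$ such that, if a projection game has value at most $1-\delta$, its $j$-fold parallel repetition has value at most $(1-C_2\delta^{c_2})^{j/2}$.*

An *orbit system* consists of:

- finite sets $E,X$ and a rational distribution $\mu$ on $E\times X$, with marginal $\mu(e)>0$ for all $e\in E$;
- finite $\mathbb F_2$-vector spaces $A_v$ for $v\in E\sqcup X$, with $A_x\subseteq A_e$ whenever $\mu(e,x)>0$;
- for each $e$, a list of *admissible* subspaces of $A_e$.

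A *solution* is a nonempty finite set $\Omega$ on which every $A_v$ acts, subject to two conditions. The action of $A_e$ restricts to that of $A_x$ whenever $\mu(e,x)>0$. The stabilizer in $A_e$ of every point is admissible.

We also need a much weaker object. A *partial $e$-orbit* is an injection $\psi$ from a subset of $A_e/S$ into $[n]$, with $S$ admissible. A *packing* gives, for each $e$, a finite list of partial $e$-orbits with weights $\lambda_\psi\ge0$, such that those covering any one point have total weight at most 1.

Given a packing and real symmetric $n\times n$ matrices $Y^{x,\beta}$ of operator norm at most 1, their *score* is
$$\frac1n\,\mathbb E_{(e,x)\sim\mu}\,\mathbb E_{\beta\in A_x}\sum_{\psi}\lambda_\psi\sum_{a}Y^{x,\beta}\big(\psi(a),\psi(a+\beta)\big).\tag{1}$$
Here $\beta$ is uniform, $\psi$ runs over the list for $e$, and undefined terms are omitted.

**Lemma 2.** *From $\mathcal M$ and a rational $\tau>0$ one can compute an orbit system with these properties. If $\mathcal M$ halts, it has a solution. Otherwise every score is at most $\tau$.*

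*Proof.* **Step 1: a projection game.** Let $\mathcal G_1$ be the usual oracularization of $\mathcal G_0$. Alice receives a pair $e=(x,y)$ and must give an accepted assignment to $V_x\cup V_y$. Bob receives a uniformly chosen member of the pair and must agree with her.

Suppose $\mathcal M$ does not halt and a strategy wins $\mathcal G_1$ with probability $1-\delta$. Write the state in Schmidt form, with reduced density matrix $\varrho$, and transpose Bob's operators. Outcome probabilities are then given by the positive semidefinite form $\langle P,Q\rangle=\mathrm{tr}(P\varrho^{1/2}Q\varrho^{1/2})$. Every measurement has $\sum_a\|P_a\|^2\le1$ in this form.

Let $P^{e,x}$ be the marginal of Alice's measurement on $V_x$, and let $Q^x$ be Bob's measurement. Put $\delta_{e,x}=1-\sum_a\langle P^{e,x}_a,Q^x_a\rangle$, so that $\mathbb E\,\delta_{e,x}\le\delta$. Expanding the square gives
$$\sum_a\|P^{e,x}_a-Q^x_a\|^2\le2\delta_{e,x},\qquad \sum_a\|P^{e,x}_a\|^2,\ \sum_a\|Q^x_a\|^2\ge1-2\delta_{e,x}.$$

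Apply Alice's measurement for $e=(x,y)$ on both sides. The second outcome is rejected with average probability at most $\delta$. The two outcomes differ on $V_x$ with average probability at most $4\delta$. So the distributions $\langle P_a^{e,x},P_b^{e,y}\rangle$ win $\mathcal G_0$ with probability at least $1-5\delta$.

Replacing them by $\langle Q^x_a,Q^y_b\rangle$ loses at most $3h^2\sqrt\delta$, where $h$ bounds the number of answers to a question. This last strategy disagrees on equal questions with probability at most $2\delta$. Lemma 1(a) and Lemma 1(b), applied to the symmetrized question distribution, give
$$\tfrac12\ge1-5\delta-3h^2\sqrt\delta-2C_1(2\delta)^{c_1}.$$
Thus $\delta$ has a computable positive lower bound.

Choose $k\ge1$ with $2^{-k}\le\tau/2$. By Lemma 1(c), we can compute a repetition $\mathcal G_2$ of $\mathcal G_1$ whose value is at most $\tau^2/(4k)$ if $\mathcal M$ does not halt.

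**Step 2: the system.** Let $E$ and $X$ consist of the $k$-tuples of possible questions for Alice and Bob in $\mathcal G_2$, and let $\mu$ be the product distribution. A basis of $A_v$ consists of the variables of all coordinates of $v$, kept disjoint, and new elements $J_1,\dots,J_k$. Let $Z$ be the span of the $J_i$.

A character $\chi:A_v\to\{\pm1\}$ assigns signs to the variables, so it gives an answer in each coordinate. Declare $S\subseteq A_e$ admissible if:

- $S\cap Z=\{0\}$; and
- whenever $\chi$ is trivial on $S$ and $\chi(J_i)=-1$, the assignment given by $\chi$ in coordinate $i$ is accepted.

**Step 3: the halting case.** Tensor powers of the matrices in Lemma 1(a) represent the variables of $\mathcal G_2$ by signed permutation matrices. Those belonging to one question of Alice commute, and their joint eigenvectors give accepted assignments.

Let $\Omega_0$ be the set of standard basis vectors and their negatives, and put $\Omega=\Omega_0^k$. The variables of coordinate $i$, together with $J_i=-I$, act on the $i$th factor. The stabilizer of $(o_1,\dots,o_k)$ is a direct sum $\bigoplus S_i$ with $J_i\notin S_i$.

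Suppose $\chi$ is trivial on $S_i$ and $\chi(J_i)=-1$. Consider the vector $\sum_\alpha\chi(\alpha)\,\alpha o_i$, summed over the $i$th summand of $A_e$. Its coefficient on $o_i$ is $2|S_i|\ne0$. It is a joint eigenvector with the eigenvalues prescribed by $\chi$, so that assignment is accepted. Hence $\Omega$ is a solution.

**Step 4: the non-halting case.** We use Fourier decoding in the style of [Håstad, 2001] and its operator version [Ito and Vidick, 2012]. For a partial orbit $\psi$ on $A_e/S$, put
$$u_{\psi,\chi}=|A_e/S|^{-1/2}\sum_a\chi(a)\mathbf 1_{\psi(a)}$$
if $\chi$ is trivial on $S$, and $u_{\psi,\chi}=0$ otherwise. Define
$$P^e_\chi=\sum_\psi\lambda_\psi u_{\psi,\chi}u_{\psi,\chi}^{\top},\qquad \hat Y^x_\chi=\mathbb E_{\beta\in A_x}\chi(\beta)Y^{x,\beta}.$$

Orthogonality of characters and the packing condition give $\sum_\chi P^e_\chi\preceq I$. The matrix $\hat Y^x_\chi$ depends only on the restriction of $\chi$ to $A_x$. Summing over the characters of $A_x$ gives $\sum(\hat Y^x_\chi)^2=\mathbb E_\beta(Y^{x,\beta})^2\preceq I$. Orthogonality also shows that (1) equals
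$$\frac1n\,\mathbb E_{e,x}\sum_\chi\mathrm{tr}(P^e_\chi\hat Y^x_\chi).$$

For fixed $\psi$, the vectors $u_{\psi,\chi}$ with $\chi$ trivial on $S$ have equal length. Since $S\cap Z=\{0\}$, exactly a fraction $2^{-k}$ of these characters are trivial on $Z$. So characters trivial on $Z$ contribute at most $2^{-k}\le\tau/2$.

By Cauchy–Schwarz, the remaining characters contribute at most the square root of
$$\frac1n\,\mathbb E_{e,x}\sum_{\chi|_Z\ne1}\mathrm{tr}\big(P^e_\chi(\hat Y^x_\chi)^2\big).\tag{2}$$
Let the players share a maximally entangled state and measure $(P^e_\chi)$ and $((\hat Y^x_\chi)^2)$, each completed by a dummy outcome. Then (2) is the probability that Alice's character is nontrivial on $Z$ and restricts to Bob's. In that event they win $\mathcal G_2$ in some coordinate.

The probability of winning a given coordinate is at most the value of $\mathcal G_2$, because the other questions can be generated with shared randomness. So (2) is at most $\tau^2/4$, and the score is at most $\tau$. □

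### 4.2 Certificates

An assignment has no labels on its tasks or workers, so we encode the orbit system in the multiplicities of batches.

**Parameters.** Let $\theta\le1/10$ be the reciprocal of an integer, and put
$$\Lambda=\frac r\theta,\quad L=\frac{2\Lambda}\theta,\quad L'=1+\frac{r\Lambda L^2}\theta,\quad \xi=\frac{\theta^2(\theta/2)^r}{2r^2},\quad\zeta=\frac{\xi^2}3,\quad\tau=\frac{\zeta^2}{L'}.$$
These depend only on $r$ and $\theta$. Take the system of Lemma 2 for this $\tau$, and number $E$ as $\{1,\dots,|E|\}$. For a power of two $b\ge\max_e|A_e|$ and a positive integer $\ell$, put
$$N_e=b^e,\quad n_e=\lceil(1-\theta)\theta N_e\rceil,\quad m_e=\frac{\mu(e)\ell}{\binom{N_e-1}{r-1}},\quad t=\sum_em_e\binom{n_e-1}{r-1}.$$
Fix $b$ so large that, for all $e$, we have $n_e\ge r$ and
$$t\ge(1-\theta)^r\theta^{r-1}\ell,\qquad r\sum_{e'>e}m_{e'}\le\xi m_e,\qquad (|E|N_{|E|})^3\exp(-\theta^3b/2)\le\theta.\tag{3}$$
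These conditions do not depend on $\ell$. The second uses $r\ge2$. Note that $(\theta/2)^r\ell\le t\le\ell$.

A task is *light* if it has at most $\Lambda\ell$ workers, and *heavy* otherwise.

**Roles and links.** Let $M=\{(x,\beta):x\in X,\ \beta\in A_x\}$, and let $\nu$ be the distribution of $(x,\beta)$ in (1). Fix $|M|^2+1$ colors. A *role* is a pair $(c,g)$, where $c$ is a color and $g$ maps $M$ to colors. Number the roles $1,\dots,I$. For roles $i=(c,g)$ and $i'=(c',g')$, let
$$M(i,i')=\{z\in M:g(z)=c',\ g'(z)=c\}.$$
Fix $\ell$ so that $\theta\ell/2^I$ and all $m_e$ and $\theta\ell\,\nu(z)$ are integers.

A task *holds* role $i$ if it lies in $2^i$ distinct $r$-sets, each given to at least $\theta\ell/2^i$ workers. Two distinct tasks are *$z$-linked* if they hold roles $i,i'$ with $z\in M(i,i')$ and have at least $\theta\ell\,\nu(M(i,i'))$ common workers.

A light task holds at most $L$ roles. To see this, order the workers on each $r$-set. Charge role $i$ with the workers of rank in $(\theta\ell2^{-i-1},\theta\ell2^{-i}]$ on its $2^i$ sets. Each role is charged at least $\theta\ell/2$ workers, and no worker is charged twice.

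**Definition 3.** Fix an assignment, a set $H$ of tasks called *helpers*, and a set of *exempt* tasks. Unless stated otherwise, the exempt tasks are the heavy ones. A *certificate* for a non-exempt task $p$ specifies, for each level $e\in E$:

- a set $U_e$ of $n_e$ *members*, with $p\in U_e\subseteq H\cup\{p\}$;
- an admissible $S\subseteq A_e$, and distinct positions for these members in $(A_e/S)\times[N_e/|A_e/S|]$;
- for each $r$-set $R$ with $p\in R\subseteq U_e$, a list of $m_e$ workers whose task set is $R$.

The $t$ listed workers must be distinct. Two distinct non-exempt members of $U_e$ at positions $(a,j)$ and $(a+\beta,j)$ must be $(x,\beta)$-linked whenever $\beta\in A_x$ and $\mu(e,x)>0$.

A task is *certified* if it has a certificate. It is *trusted* if it has a certificate whose non-exempt members are all certified. Both properties are preserved when $H$ grows.

**Lemma 3.** *Suppose $\mathcal M$ does not halt. Take any assignment with $n$ tasks and any $H$. Let $s$ be the number of certified helpers, and choose one certificate for each. Together these certificates list at least $ts-\theta^2tn$ distinct workers.*

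*Proof.* Call two distinct certified helpers *$e$-partners* if each belongs to the other's set $U_e$. Let $\delta_{p,e}N_e$ be the number of $e$-partners of $p$, which is zero unless $p$ is a certified helper. Put
$$\bar\delta=\frac1n\sum_{p,e}\mu(e)\delta_{p,e}.$$
We first show that $\bar\delta\le\xi$.

For each $p,e,j$, the $e$-partners of $p$ at positions $(\cdot,j)$ form a partial $e$-orbit. Give it weight $1/N_e$. Every task has at most $N_e$ partners at level $e$, so this is a packing.

For $z\in M$, let $Y^z(q,q')=1$ if $q,q'$ are light and are equal or $z$-linked, and let $Y^z(q,q')=0$ otherwise. With these matrices, every defined term of (1) has $Y=1$.

Fix $p,e,x$, and draw a position $(a,j)$ and $\beta\in A_x$ uniformly. Given $j$ and the coset $a+A_x$, the points $a$ and $a+\beta$ are independent and uniform in that coset. By Jensen's inequality, both positions hold partners with probability at least $\delta_{p,e}^2$. A second use of Jensen's inequality shows that expression (1) is at least $\bar\delta^2$.

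These matrices may have large norm, so we trim them. A light task $q$ and a light task $q'\ne q$ hold at most $L^2$ pairs of roles. Hence
$$\mathbb E_{z\sim\nu}\sum_{q'}Y^z(q,q')\le1+\frac{L^2}{\theta\ell}\sum_{q'\ne q}\#\{\text{workers of both }q\text{ and }q'\}\le L'.$$
In each $Y^z$, set to zero every row whose sum exceeds $L'/\zeta$, together with the matching column. By Markov's inequality, this happens to each $q$ with $\nu$-probability at most $\zeta$. By the packing condition, (1) falls by at most $2\zeta$. The new matrices have norm at most $L'/\zeta$, so Lemma 2 gives
$$\bar\delta^2-2\zeta\le\tau L'/\zeta=\zeta.$$
Thus $\bar\delta\le\xi$.

Now consider a worker listed by $p$ at level $e$ and by $q\ne p$ at level $e'\ge e$.

- If $e'=e$, then $p$ and $q$ are $e$-partners. The number of such workers is at most $\sum_{p,e}\delta_{p,e}N_e\,m_e\binom{N_e-2}{r-2}\le r\ell n\bar\delta$.
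- Suppose $e'>e$. On any one $r$-set, at most $r\sum_{e'>e}m_{e'}\le\xi m_e$ workers are listed at levels above $e$. Summing over $p$, $e$ and the $r$-sets that $p$ uses at level $e$ gives at most $\xi tn$ such workers.

No worker is listed more than $r$ times. The total overcount is therefore at most $r(r+1)\xi\ell n\le\theta^2tn$. □

### 4.3 The Crowd

A worker's hidden confusion matrix is randomness shared by all of that worker's answers. It can mask them so that only a sum is visible, as in the private simultaneous messages of [Feige *et al.*, 1994]. We combine this with the polynomial secret sharing of [Shamir, 1979].

Put $B=(r\Lambda\ell)^4$, $T=2B^2/\theta$ and $\gamma=\theta/(2B)$. Let $\mathbb F$ be a prime field with $|\mathbb F|>T$. Every task and every worker has an independent uniform *tag* in $[T]\subset\mathbb F$. Tasks with tags at most $\theta T$ are the helpers. The other tasks are *targets*.

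A *claim* $\Gamma$ consists of a helper tag, called its root, and a set of pairs $(w,R)$. The $w$ are distinct worker tags, and each $R$ is an $r$-set of task tags. The pairs describe an assignment whose tasks are the tags. We require the root to be trusted in this assignment, with no task exempt. There are finitely many claims, and they can be listed.

**Labels.** The label of a task consists of its tag and the following data, drawn uniformly. This defines $\mathcal D$.

- A target has a polynomial $f$ over $\mathbb F$ of degree less than $t$.
- A helper with tag $g$ has a *key* $\kappa\in\mathbb F^T$ and an unused padding string. It also has a *share* $\sigma(\Gamma,w)\in\mathbb F^T$ for each claim $\Gamma$ and each $(w,R)\in\Gamma$ with $g\in R$. For each $\Gamma$, these shares are constrained to sum to $\kappa$ if $g$ is the root, and to $0$ otherwise.

For a worker tag $w$ and an $r$-set $R$ containing the task's tag, the task's *input* is the vector with these entries:

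- for each claim $\Gamma$ containing $(w,R)$, the share $\sigma(\Gamma,w)$ for a helper, or $0$ for a target;
- if $R$ contains exactly one target tag, one more entry, equal to $\kappa(w)$ for a helper or $f(w)$ for a target.

**Workers.** A worker's type consists of its tag $w$ and a *mask* $\omega(R,g)$ for each $r$-set $R$ and each $g\in R$. Masks have the same dimension as the corresponding inputs. They are uniform subject to $\sum_{g\in R}\omega(R,g)=0$ for each $R$.

The worker's *message* on a task with tag $g$ contains $w$, $g$, and the input plus $\omega(R,g)$ for every $R\ni g$. It ends with a fresh uniform symbol from a set of size greater than $1/\gamma$.

Make the helpers' padding long enough that labels outnumber messages, and identify messages with distinct labels. On each task, the worker independently answers with the true label with probability $\gamma$, and with the message otherwise. Call answers of the first kind *direct*.

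Each type defines a rational confusion matrix, and this defines $\mathcal W$. Diagonal entries are at least $\gamma$ and all other entries are smaller, so the crowd is competent.

**Clean regions.** For a light task $p$, let $D_0=\{p\}$. Obtain $D_{i+1}$ from $D_i$ by adding all light tasks that share a worker with a task of $D_i$. The *region* of $p$ consists of the workers of $D_3$ and all their tasks. It involves at most $B$ answers.

The region is *clean* if its task tags are distinct, its worker tags are distinct, and none of its answers is direct. This fails with probability at most $B^2/T+B\gamma=\theta$.

A worker is *useful* for $p$ if its tasks are $p$ and $r-1$ other tasks, each a heavy helper or a trusted helper.

**Lemma 4.** *Condition on all tags and on which answers are direct. Suppose $p$ is a light target with a clean region and fewer than $t$ useful workers. Then every aggregator finds its label with probability at most $1/|\mathbb F|$.*

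*Proof.* Condition also on the padding strings and the fresh symbols. The polynomials, keys, shares and masks are then uniform on a vector space, and the answers encode linear functions of them. It suffices to find a direction in this space that changes $f_p$ and changes no answer.

For a worker with $r$ tasks whose tags form the set $R$, call the sum of their inputs for $R$ its *visible sum*. Suppose we change only the data of tasks in $D_3$, preserving all visible sums. Then the masks can absorb the change. For a worker's own tag set, the required mask changes sum to zero. Every other $r$-set contains a tag absent from the worker's tasks, and that tag's mask can restore the zero sum. So it is enough to preserve visible sums.

*Changing the key of an untrusted helper.* Let $q\in D_1$ be an untrusted helper and let $\Delta\in\mathbb F^T$. We show how to add $\Delta$ to $\kappa_q$ while preserving the share constraints and all share entries of visible sums.

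Fix a claim $\Gamma$ whose root is the tag of $q$. A *$\Gamma$-worker* is an actual worker whose tag and task tags form a pair of $\Gamma$. Call a task *complete* if it has a $\Gamma$-worker for every pair of $\Gamma$ that contains its tag. Consider the light helpers reachable from $q$ in at most two steps, moving through light helpers along $\Gamma$-workers.

Suppose all of them are complete. Then the workers in the root's certificate exist in the actual assignment. Every member shares one of these workers with the root, so the members are actual helpers. The light members are complete, so the workers in their own certificates exist too. The light members of those certificates are also complete. A complete task has all the workers that witness its roles and links. Since tags in the region are distinct, these pieces fit together as they do in $\Gamma$. Heavy members are exempt, so $q$ is trusted, a contradiction.

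Thus there is a shortest path $q=q_0,\dots,q_j$, with $j\le2$, that ends at an incomplete light helper. Let $w_i$ be the tag of the $\Gamma$-worker joining $q_{i-1}$ and $q_i$. Let $w_{j+1}$ be the tag of a pair missing at $q_j$. Add $\Delta$ to $\sigma_{q_i}(\Gamma,w_{i+1})$ for $0\le i\le j$, and subtract $\Delta$ from $\sigma_{q_i}(\Gamma,w_i)$ for $1\le i\le j$.

The shares of $q$ now sum to $\kappa_q+\Delta$, and the other helpers' share sums are unchanged. The changes cancel in each worker on the path. The last share enters no visible sum. Doing this for every claim with this root gives the required change.

*Changing the polynomial.* Choose a nonzero polynomial $\tilde f$ of degree less than $t$ that vanishes at the tags of the useful workers, and add it to $f_p$. This affects only the visible sums of workers that consist of $p$ and $r-1$ helpers and are not useful.

Each such worker contains a light untrusted helper $q$. If the worker has tag $w$, subtract $\tilde f(w)$ from $\kappa_q(w)$ by the procedure above. No other worker of $q$ has tag $w$, so all visible sums are restored. □

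### 4.4 Proof of Theorem 1

We use the crowd of Section 4.3, which is computable from $\mathcal M$ and $\theta$. Take $\theta\le\eta/4$.

**If $\mathcal M$ halts.** Start with a solution of the orbit system. Take disjoint copies of it, their number a large multiple of $N_{|E|}$, and call the points *main tasks*.

For each $e$, partition the main tasks into *blocks* of size $N_e$, each a union of copies of one $A_e$-orbit. Give every $r$-subset of such a block to $m_e$ workers. Over all levels, each main task receives exactly $\ell$ workers.

Join each main task $q$ to the tasks $zq\ne q$, where $z=(x,\beta)\in M$ acts as $\beta$. This graph has degree at most $|M|$. We can therefore color it so that distinct tasks within distance two have different colors. Give $q$ the role
$$\big(\mathrm{color}(q),\ z\mapsto\mathrm{color}(zq)\big).$$
For adjacent $q,q'$ with roles $i,i'$, we then have $M(i,i')=\{z:zq=q'\}$.

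Hire $\theta\ell$ workers for each main task so that it holds its role. Hire $\theta\ell\,\nu(M(i,i'))$ workers for each adjacent pair. Fill the remaining places in these batches from a fixed pool of $r2^I$ extra tasks. With enough copies, the extra tasks are at most a fraction $\theta$ of all tasks. Each main task has at most $(1+2\theta)\ell$ workers and is light. The cost is at most $(1+2r\theta)\ell$.

Fix a main task $p$. A *step* moves between two tasks of a common block. With probability at least $1-3\theta$, all of the following hold:

- $p$ is a target;
- its region is clean;
- for each $e$, every level-$e$ block through a task within two steps of $p$ contains at least $n_e$ helpers.

The last condition uses Chernoff's bound and (3).

On this event, every helper within two steps of $p$ has a certificate formed from its blocks, with no exemption needed. Hence every helper $q$ that shares a block with $p$ is trusted. The workers witnessing this lie in the region of $p$, so their tags form a claim rooted at the tag of $q$.

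The aggregator reads the tags from the messages. Adding the masked inputs for a worker's own tag set gives its visible sum. Adding the entries for the claim over all its workers gives $\kappa_q$, by the share constraints.

At least $t$ block workers contain $p$ and $r-1$ helpers. Subtracting the keys from their visible sums gives $f_p$ at $t$ distinct points, which determines the label of $p$.

The mean accuracy is therefore at least $1-4\theta$. Take copies of this assignment and add tasks with no workers, until the original tasks form a fraction $(1-\eta)/(1-4\theta)$ of the total. This shows
$$\mathcal O_r(\eta)\le c:=\frac{(1+2r\theta)(1-\eta)}{1-4\theta}\,\ell.\tag{4}$$

**If $\mathcal M$ does not halt.** Take any assignment with $n$ tasks and cost $c'\le r\ell$. At most $\theta n$ tasks are heavy. Call a light task *served* if it has at least $t$ useful workers.

We first count served helpers for a fixed helper set $H$. Choose a certificate for each certified helper, taking one that witnesses trust whenever the helper is trusted.

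Let $p$ be a served helper that is not certified, and let $F$ be a useful worker for $p$. Since $p$ is neither heavy nor trusted, $F$ is useful for no other task. Nor is $F$ listed in a chosen certificate. The owner of that certificate would be a light task of $F$ other than $p$. It would therefore be trusted, and its member $p$ would be certified.

Let $W$ be the number of workers that consist of $r$ helpers. It includes the workers just considered and all workers of the chosen certificates. By Lemma 3,
$$t\cdot\#\{\text{served helpers}\}\le W+\theta^2tn.$$
The assignment is independent of $H$, so $\mathbb E\,W\le\theta^rc'n/r$.

Being served is preserved when $H$ grows, and tasks are helpers independently. So a task is at least as likely to be served given that it is a helper as given that it is a target. With (3), this yields
$$\mathbb E\,\#\{\text{served targets}\}\le\frac1\theta\,\mathbb E\,\#\{\text{served helpers}\}\le\frac{c'n}{(1-\theta)^r\,r\ell}+\theta n.$$

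Any other correctly labeled task is a helper, is heavy, has an unclean region, or is covered by Lemma 4. Each of these four cases contributes at most $\theta$ to the mean accuracy. Hence
$$1-\mathrm{err}(G)\le\frac{c'}{(1-\theta)^r\,r\ell}+5\theta.$$
This bounds the cost of every assignment with error at most $\eta$ and cost at most $r\ell$. More expensive assignments satisfy the resulting bound trivially, so
$$\mathcal O_r(\eta)\ge(1-\theta)^r(1-\eta-5\theta)\,r\ell.\tag{5}$$

The ratio of the bounds in (5) and (4) does not depend on $\mathcal M$, and it tends to $r$ as $\theta\to0$. Fix $\theta$ so that it exceeds $\rho$. □

## 5 Case Studies

We apply the theorems to three uses of cost complexity. Throughout, $r\ge2$ and $\eta$ are fixed, and inputs range over competent crowds.

### 5.1 Estimating the Cost

**Corollary 1.** *An algorithm that returns a rational $\hat c$ with $\mathcal O_r(\eta)\le\hat c\le\rho\,\mathcal O_r(\eta)$ exists for every $\rho>r$, and for no $\rho<r$.*

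*Proof.* For $\rho>r$, approximate $r\,\mathcal O^*_r(\eta)$ from above. For $\rho<r$, run the algorithm on the crowd of Theorem 1. The machine halts exactly when $\hat c\le\rho c$, so halting would be decidable. □

This covers every computable formula in $\mathcal W$ and $\mathcal D$, including formulas in the mean and variance of worker ability like those of [Fang *et al.*, 2018]. If such a formula always gives a sufficient budget, then its worst-case ratio to the minimum budget is at least $r$.

### 5.2 Designing the Assignment

**Corollary 2.** *Let $1<\rho<r$. No algorithm always finds an assignment with error at most $\eta$ and cost at most $\rho\,\mathcal O_r(\eta)$. Moreover, no computable function of the crowd bounds the number of tasks in the smallest such assignment.*

*Proof.* The cost of such an assignment would be an estimate forbidden by Corollary 1. Given a bound on the number of tasks, we could find one by exhaustive search. Only costs up to the number $d_0$ in the proof of Theorem 2 need to be tried, and the error of each assignment is computable. □

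Thus the gold-question scheme of Theorem 2, which spends all but one answer of each worker on reference tasks, has the best worst-case guarantee available to any algorithm.

### 5.3 Proving Lower Bounds

**Corollary 3.** *Let $1\le\rho<r$, and fix a sound, computably axiomatized theory that can express bounds on $\mathcal O_r(\eta)$. There are a crowd and a rational $c>0$ such that $\mathcal O_r(\eta)>\rho c$, but the theory cannot prove $\mathcal O_r(\eta)>c$.*

*Proof.* Suppose not. By Theorem 1 and soundness, $\mathcal M$ fails to halt exactly when the theory proves $\mathcal O_r(\eta)>c$ for the crowd and number built from $\mathcal M$. The non-halting machines would then be computably enumerable, which they are not. □

So no method of proof improves on the oracle bound in the worst case.

## 6 Conclusion

For the general Dawid–Skene model with worker load $r$, the cost complexity is computable within a factor $r$ and within no smaller factor. This settles how accurate a general method of the kind sought by [Fang *et al.*, 2018] can be for non-adaptive allocation.

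The hard crowds are artificial and have very many classes. The theorem does not cover a fixed number of classes or adaptive allocation. Whether the cost complexity of binary tasks is computable to arbitrary precision remains open.
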